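\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Va}{\mathcal{V}_{\alpha}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Optimal Basin of Acceleration of Nesterov's Method for Symmetric Eigenvalue Problems}
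\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alimisis, Vary and Vandereycken showed that a Nesterov-style method on the Grassmann manifold finds a leading eigenspace of a symmetric matrix in $\bigO(\delta^{-1/2}\log(1/\varepsilon))$ iterations, where $\delta$ is the spectral gap, provided that it starts within distance $\bigO(\delta^{3/4})$ of the solution. We prove that their algorithm, unchanged, has this complexity in a ball whose radius is an absolute constant. After a first stage with more cautious parameters, it is accelerated from every start whose principal angles to the solution are below $\pi/2$. We also extend the theorem to two problems to which the Lanczos method does not directly apply. The first is the minimization of a convex $L$-smooth function of the orthogonal projector. Here acceleration holds in the whole open ball of radius $\arccos\frac{L}{L+2\delta}$, and this radius is exactly optimal. The second is the generalized eigenvalue problem with a preconditioner of quality $\kappa$. Here $\bigO(\sqrt{\kappa/\delta}\log(1/\varepsilon))$ iterations suffice for every block size, without inner solves, from a ball that does not depend on the gap.
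\end{abstract}

\section{Introduction}

Computing a few extreme eigenvectors of a large symmetric matrix is a basic task in data analysis and scientific computing. Gradient methods are attractive for it because they can refine a given subspace, accept a preconditioner, and still make sense when the matrix depends on the unknown eigenvectors. We begin with the simplest version of the task.

\begin{tcolorbox}
Let $A\in\mathbb R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and gap $\delta=\lambda_p-\lambda_{p+1}>0$. Find the invariant subspace $\Va$ that belongs to $\lambda_1,\dots,\lambda_p$.
\end{tcolorbox}

Let $\Gr(n,p)$ be the Grassmann manifold of $p$-dimensional subspaces of $\mathbb R^n$, and let $X$ denote an orthonormal basis of $\cX\in\Gr(n,p)$. By Ky Fan's theorem, $\Va$ minimizes
\begin{equation}\tag{P1}
f(\cX)=-\Tr(X^TAX).
\end{equation}
Put $\gamma=2(\lambda_1-\lambda_n)$ and $c_Q=4/\pi^2$. Alimisis, Vary and Vandereycken \cite[Theorem 17]{AVV} proved that their accelerated gradient method reaches distance $\varepsilon$ from $\Va$ in $\bigO(\sqrt{\gamma/\delta}\log(1/\varepsilon))$ iterations if
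\begin{equation}\label{eq:old}
\dist(\cX_0,\Va)\le\tfrac18\sqrt{c_Q}\,(\delta/\gamma)^{3/4}.
\end{equation}
Acceleration matters when $\delta/\gamma$ is small, which is exactly when \eqref{eq:old} is hard to meet. Those authors attribute the condition to their analysis and leave its improvement as future work.

We remove it, and we do so for two larger classes of problems. In the \emph{nonlinear} problem,
\begin{equation}\tag{P2}
f(\cX)=\phi(XX^T),
\end{equation}
where $\phi$ is convex on the space of symmetric matrices and $\nabla\phi$ is $L$-Lipschitz in the Frobenius norm. We assume that there is a subspace $\Va$, with orthogonal projector $P_*$, that is the leading eigenspace of $A:=-\nabla\phi(P_*)$ with gap $\delta>0$. This is the strict complementarity assumption of \cite{GF}. Discretized reduced Hartree--Fock energies have the form (P2), and (P1) is the case $L=0$.

In the \emph{generalized} problem, $M$ is positive definite and
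\begin{equation}\tag{P3}
f(\cX)=-\Tr\big((X^TMX)^{-1}X^TAX\big).
\end{equation}
Now $\lambda_i$, $\delta$ and $\Va$ refer to $Av=\lambda Mv$. We may apply the inverse of a preconditioner $N$ with $N\preceq M\preceq\kappa N$, but not the inverse of $M$.

In all three cases we write $F=f-f(\Va)$.

\section{Contributions and related work}

\subsection{Contributions}

Define
\begin{equation}\label{eq:theta}
\theta_*=\arccos\frac{L}{L+2\delta}.
\end{equation}
This angle equals $\pi/2$ for (P1), and is about $2\sqrt{\delta/L}$ when $\delta\ll L$. All our results concern the iteration of \cite{AVV}, for arbitrary $p$.

\begin{enumerate}
\item With the parameters suggested in \cite{AVV}, the accelerated complexity holds for (P1) and (P2) in a ball of radius $c\,\theta_*$, where $c$ is an absolute constant (Theorem~\ref{thm:main}(a)). For (P1), the exponent $3/4$ in \eqref{eq:old} thus becomes $0$.
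\item With other parameter values in a first stage, it holds in the entire open ball of radius $\theta_*$ (Theorem~\ref{thm:main}(b)). No larger radius is possible, for any $L$ and $\delta$ (Proposition~\ref{prop:sharp}).
\item For (P1), it holds from every start whose principal angles to $\Va$ are below $\pi/2$, hence from almost every start (Theorem~\ref{thm:main}(c)).
\item For (P3), it holds with an additional factor $\sqrt\kappa$, both from a ball of radius $c/\sqrt\kappa$ and from the sublevel set $F\le c\,\delta$ (Theorem~\ref{thm:pencil}).
\end{enumerate}

Two losses produce the exponent in \eqref{eq:old}. Confining the iterates through their function values costs $(\delta/\gamma)^{1/2}$. Charging a distortion factor $1+\bigO(\dist^2)$ to every iteration costs another $(\delta/\gamma)^{1/4}$. We use a potential that confines the iterates by itself and that can only decrease during the geodesic search. Only the short gradient step distorts it, and the descent of $f$ pays for that distortion.

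\subsection{Acceleration on manifolds}

The scheme of \cite{AVV} combines the method of Zhang and Sra \cite{ZS} with the search for the momentum coefficient of \cite{NGGD,AOBL21}. The locality of \cite{ZS} was relaxed in \cite{AS,KY,MR} for geodesically convex functions. The objective (P1), however, is in general convex only within distance $\bigO(\sqrt{\delta/\gamma})$ of $\Va$ \cite{AV}.

Further out it is weakly-strongly convex, which gives unaccelerated rates from a gap-independent ball \cite{AV}. Such functions admit acceleration in Euclidean space \cite{NGGD,HSS} and in continuous time on manifolds \cite{AOBL20}. The discrete Riemannian bound of \cite{AOBL21} retains an unaccelerated term.

When our gauge (Definition~\ref{def:gauge}) is half the squared distance, our potential consists of the projected distance of \cite{ZS,AS} and a multiple of the squared momentum, as in Kim and Yang \cite{KY}. What we add is its behaviour under the geodesic search, the nearly lossless confinement of the iterates, and the use of other gauges.

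\subsection{Acceleration for eigenvalue problems}

For (P1), the Lanczos method and the power method with momentum \cite{XHDMR,AEM} are accelerated globally. The order $\delta^{-1/2}$ is optimal in high dimension \cite{SER}.

For (P3), the accelerated single-loop methods of Shao and Chen \cite{SC} and of Shao, Chen and Bai \cite{SCB} compute one eigenvector. They require an initial Rayleigh quotient within a fraction of the gap from the eigenvalue. An initial condition in terms of distance was given in \cite{AKSV} for one eigenvector, without acceleration. Nested methods \cite{AL} converge globally, at the price of inner linear solves and further logarithmic factors.

For (P2), Garber and Fisher \cite{GF} prove local linear rates without acceleration, and \cite{CKL} studies asymptotic rates. We know of no earlier determination of the radius \eqref{eq:theta}. Our use of co-coercivity is borrowed from the analysis of factored gradient descent \cite{BKS}.

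\subsection{Scope of the results}

As in \cite{AVV}, we count iterations, each with one gradient and one exact geodesic search. The first stage in items 2 and 3 costs $\delta^{-1/2}$ times a factor that grows polynomially as the start approaches the boundary of the basin. For (P1) with a random start, Krylov methods therefore still have better bounds. We have not optimized constants or the degrees of these polynomials.

\section{Grassmann geometry and calculations for the three objectives}

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The following facts can be found in \cite{BZA}. Tangent vectors at $\cX$ are matrices $Z$ with $X^TZ=0$. Geodesics have orthonormal bases satisfying $\ddot X=-X\dot X^T\dot X$, and $\Exp_\cX(Z)$ agrees with $\spn(X+Z)$ up to $\bigO(\|Z\|^3)$.

\paragraph{Curvature.} The sectional curvatures lie in $[0,2]$ and the injectivity radius is $\pi/2$. The Hessian comparison theorem \cite[Chapter 11]{Lee} therefore reads as follows.

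\begin{lemma}\label{lem:hess}
Let $\dist(\cY,\cV)<\pi/2$ and $z=\Log_\cY(\cV)$. At $\cY$, the function $\frac12\dist^2(\cdot,\cV)$ has gradient $-z$, and its Hessian $\mathsf H$ satisfies
\[
\mathsf Hz=z,\qquad \sqrt2\|z\|\cot(\sqrt2\|z\|)\,I\preceq\mathsf H\preceq I .
\]
In particular $\mathsf H\succeq-2I$, and $\mathsf H\succeq(1-\|z\|^2)I$ if $\|z\|\le1/2$.
\end{lemma}

\paragraph{Principal angles.} Let $\Theta=\diag(\theta_1,\dots,\theta_p)$ contain the principal angles between $\cX$ and $\Va$, so that $\dist(\cX,\Va)=\|\Theta\|$. Put $s_i=\sin\theta_i$ and $c_i=\cos\theta_i$. A shortest geodesic from $\Va$ (at $t=0$) to $\cX$ (at $t=1$) has the orthonormal basis
\begin{equation}\label{eq:radial}
x_i(t)=\cos(t\theta_i)\,q_i+\sin(t\theta_i)\,w_i .
\end{equation}
Here the $q_i$ form an orthonormal basis of $\Va$. The $w_i$ with $\theta_i>0$ are orthonormal and orthogonal to $\Va$, and we set $w_i=0$ if $\theta_i=0$.

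Let $P(t)$ be the projector along this geodesic. For (P1) and (P2), the invariance of $\Va$ under $A$ gives
\begin{equation}\label{eq:lin}
-\ip{A}{P(t)-P_*}=\sum_i d_i\sin^2(t\theta_i),\qquad d_i\ge\delta,
\end{equation}
where $d_i=q_i^TAq_i-w_i^TAw_i$ if $\theta_i>0$, and $d_i=\delta$ otherwise.

\paragraph{The nonlinear objective.} We call $f$ \emph{$\gamma_f$-smooth at $\cY$} if
\begin{equation}\label{eq:smooth}
f(\Exp_\cY(Z))\le f(\cY)+\ip{\grad f(\cY)}{Z}+\tfrac{\gamma_f}{2}\|Z\|^2\quad\text{for all tangent }Z.
\end{equation}
For (P1), one has $\Hess f\preceq2(\lambda_1-\lambda_n)I$ and $\|\grad f\|_2\le\lambda_1-\lambda_n$ everywhere \cite[Proposition 3, Lemma 4]{AV}.

\begin{proposition}[Growth and smoothness]\label{prop:growth}
For (P2), $F(\cX)\ge c_Q\delta\dist^2(\cX,\Va)$ for all $\cX$. Moreover, $f$ is $\gamma_f$-smooth with
\[
\gamma_f=2(\lambda_1-\lambda_n)+9L
\]
at every point within distance $\pi/2$ of $\Va$, and at every point if $L=0$.
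\end{proposition}

\begin{proof}
Convexity and \eqref{eq:lin} give $F(\cX)\ge\delta\sum_is_i^2\ge c_Q\delta\|\Theta\|^2$.

Let $P$ and $P'$ be the projectors of $\cY$ and $\Exp_\cY(Z)$. Since $\|P'-P\|\le\sqrt2\|Z\|$,
\[
\phi(P')\le\phi(P)+\ip{\nabla\phi(P)}{P'-P}+L\|Z\|^2 .
\]
Up to a constant, the middle term is the objective (P1) for the matrix $-\nabla\phi(P)$. This matrix differs from $A$ by at most $\sqrt2L\dist(\cY,\Va)$ in norm, so the width of its spectrum is at most $\lambda_1-\lambda_n+2L\dist(\cY,\Va)$. The claim follows from $2\pi+2\le9$.
\end{proof}

\begin{proposition}[Weak-strong convexity]\label{prop:wsc}
For (P2), let $0<\chi<1$ and $\dist(\cX,\Va)\le\chi\theta_*$. Then
\begin{equation}\label{eq:wsc}
\ip{\grad f(\cX)}{-\Log_\cX(\Va)}\ge a\Big(F(\cX)+\frac\mu2\dist^2(\cX,\Va)\Big)
\end{equation}
with $a=(1-\chi)^2$ and $\mu=2c_Q\delta$.
\end{proposition}

\begin{proof}
Put $P=P(1)$, $D=P-P_*$, $E=\dot P(1)$ and $\Delta=\nabla\phi(P)+A$. The left side of \eqref{eq:wsc} is $\ip{\nabla\phi(P)}{E}$. From \eqref{eq:radial},
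\[
\|D\|^2=2\sum_is_i^2,\qquad\|E\|^2=2\sum_i\theta_i^2,\qquad\ip DE=2\sum_i\theta_is_ic_i .
\]
Let $r=\chi\theta_*$, $\rho=\sin(r)/r$ and $m_i=\rho\,\theta_is_ic_i$. Since $\sin(\theta)/\theta$ decreases and $\tan(\theta)/\theta$ increases, we have $\rho\theta_i\le s_i$ and $s_i^2\cos r\le m_i$. Hence
\[
\|D-\rho E\|^2\le4\sum_is_i^2-4\sum_im_i\le4(\sec r-1)\sum_im_i .
\]
Next, $L(\sec r-1)\le2\delta\chi^2$. This is trivial for $L=0$. For $L>0$ it holds because $(\sec\theta-1)/\theta^2$ increases and $\sec\theta_*-1=2\delta/L$.

Co-coercivity \cite[Theorem 2.1.5]{Nes} states that $\|\Delta\|^2\le L\ip\Delta D$. Combining the last three bounds,
\[
\ip{\Delta}{D-\rho E}\le2\chi\Big(\ip\Delta D\cdot2\delta\sum_im_i\Big)^{1/2}\le\chi\Big(\ip\Delta D+2\sum_id_im_i\Big).
\]
Differentiating \eqref{eq:lin} gives $-\rho\ip AE=2\sum_id_im_i$. With $\ell=\sum_id_is_i^2$ we obtain
\begin{align*}
\rho\ip{\nabla\phi(P)}{E}&=2\sum_id_im_i+\ip\Delta D-\ip{\Delta}{D-\rho E}\\
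&\ge(1-\chi)\cos(r)\,\big(\ip\Delta D+2\ell\big).
\end{align*}
By convexity, $F(\cX)\le\ip{\nabla\phi(P)}{D}=\ip\Delta D+\ell$. Finally, $\ell\ge\frac\mu2\|\Theta\|^2$, $\rho\le1$ and $\cos r\ge\cos(\chi\pi/2)\ge1-\chi$.
\end{proof}

\begin{proposition}[The radius is optimal]\label{prop:sharp}
For all $1\le p<n$, $L\ge0$ and $\delta>0$, some instance of (P2) has a stationary point at distance exactly $\theta_*$ from $\Va$.
\end{proposition}

\begin{proof}
Fix $\Va$. Let $\cX$ have the single nonzero angle $\theta_1=\theta_*$, with sine $s$ and cosine $c$, and let $P$ be its projector. Put $D=P-P_*$ and $E=(s/\theta_*)\dot P(1)$. Then $\|D\|=\|E\|$ and $\|D-E\|^2=4s^2(1-c)$. With $U=(D-E)/\|D-E\|$, define
\[
\phi(P')=-\delta\ip{P_*}{P'}+\tfrac L2\ip{U}{P'-P_*}^2 .
\]
This is an instance of (P2) with $A=\delta P_*$. Since $\ip UD=-\ip UE=\|D-E\|/2$,
\[
\ip{\nabla\phi(P)}{E}=2\delta s^2c-Ls^2(1-c)=0 .
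\]
Both $\nabla\phi(P)$ and $P$ leave the plane $\spn(q_1,w_1)$ invariant, and they commute on its orthogonal complement. So $\grad f(\cX)$ is a multiple of the rotation in that plane. The last display shows that it vanishes.
\end{proof}

\paragraph{The linear objective far from the solution.} For (P1), the squared distance can be replaced by a function whose sublevel sets exhaust all subspaces with $\theta_{\max}:=\max_i\theta_i<\pi/2$.

\begin{proposition}\label{prop:tan}
The function $\psi=\frac12\|\tan\Theta\|^2$ is smooth on $\{\theta_{\max}<\pi/2\}$. There, for (P1),
\begin{gather*}
\|\grad\psi\|^2\le2\psi\sec^4\theta_{\max},\qquad\|\Hess\psi\|_2\le4\sec^4\theta_{\max},\\
\ip{\grad f}{\grad\psi}\ge F+2\delta\psi .
\end{gather*}
\end{proposition}

\begin{proof}
We have $2\psi=\Tr((X^TP_*X)^{-1})-p$, so
\[
\grad\psi=-(I-XX^T)P_*X(X^TP_*X)^{-2}.
\]
In the basis \eqref{eq:radial}, its $i$th column is $s_ic_i^{-3}(-s_iq_i+c_iw_i)$. This proves the first bound. It also gives $\ip{\grad f}{\grad\psi}=2\sum_id_i\tan^2\theta_i$, which proves the third because $F=\sum_id_is_i^2$.

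Along a unit speed geodesic, let $U=V_\alpha^TX$, where $V_\alpha$ is an orthonormal basis of $\Va$, and let $J=U^{-1}$. Then $2\psi=\|J\|^2-p$ and
\[
\ddot\psi=\|J\dot UJ\|^2+2\ip{J}{J\dot UJ\dot UJ}-\ip{J}{J\ddot UJ}.
\]
Here $\|\dot U\|\le1$, the nuclear norm of $\ddot U$ is at most $1$, and $\|J\|_2=\sec\theta_{\max}\ge1$. Thus $|\ddot\psi|\le4\|J\|_2^4$.
\end{proof}

\paragraph{The generalized objective.} For (P3), errors are measured by
\[
\dist_M(\cX,\cY)=\dist(M^{1/2}\cX,M^{1/2}\cY).
\]
We first adapt the preconditioner to the start, using the balancing construction of Mandel \cite{Man}. Choose a basis of $\cX_0$ with $X_0^TMX_0=I$ and put
\begin{equation}\label{eq:bal}
\tilde N^{-1}=X_0X_0^T+(I-X_0X_0^TM)N^{-1}(I-MX_0X_0^T).
\end{equation}
For $N=M$ this formula returns $M^{-1}$. Hence $M^{-1}\preceq\tilde N^{-1}\preceq\kappa M^{-1}$. Also $\tilde N^{-1}MX_0=X_0$.

We run the algorithm in the variables $\tilde N^{1/2}x$. This substitution preserves the eigenvalues, the values of $f$ and $\dist_M$, and after it
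\begin{equation}\label{eq:norm}
I\preceq M\preceq\kappa I,\qquad MX_0=X_0 .
\end{equation}
Suppose that $\dist(\cX_0,\cX)$ or $\dist_M(\cX_0,\cX)$ is below $\pi/2$. Then $\cX=\spn(X_0+Z)$ with $X_0^TZ=0$. The tangents of the principal angles in the two geometries are the singular values of $Z$ and of $M^{1/2}Z$. Consequently,
\begin{equation}\label{eq:compare}
\begin{gathered}
\dist(\cX_0,\cX)\le\dist_M(\cX_0,\cX)\le\sqrt\kappa\,\dist(\cX_0,\cX),\\
\|(M-I)^{1/2}X\|_2\le\|M^{1/2}Z\|_2\le\tan\dist_M(\cX_0,\cX).
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:pencil}
Consider (P3) under \eqref{eq:norm}.
\begin{itemize}
\item[(i)] At every $\cX$, we have $F(\cX)\ge c_Q\delta\dist_M^2(\cX,\Va)$, and $f$ is $\gamma_f$-smooth with $\gamma_f=3\kappa(\lambda_1-\lambda_n)$.
\item[(ii)] There is an absolute constant $\epsilon_0>0$ such that \eqref{eq:wsc} holds with $a=1$ and $\mu=\delta$ whenever $\dist_M(\cX_0,\cX)\le\epsilon_0$ and $\dist_M(\cX_0,\Va)\le\epsilon_0$.
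\end{itemize}
\end{proposition}

\begin{proof}
(i) We have $f(\cX)=\hat f(M^{1/2}\cX)$, where $\hat f$ is the objective (P1) for $M^{-1/2}AM^{-1/2}$. The growth bound thus follows from Proposition~\ref{prop:growth}.

For a tangent vector $Z$, put $\hat X=M^{1/2}X(X^TMX)^{-1/2}$ and $\hat Z=M^{1/2}Z(X^TMX)^{-1/2}$. Write $\hat Z=\hat X\Omega+Z_\perp$ with $\hat X^TZ_\perp=0$. Then
\[
M^{1/2}\spn(X+tZ)=\spn\big(\hat X+tZ_\perp-t^2Z_\perp\Omega+\bigO(t^3)\big).
\]
Since $\|Z_\perp\|^2+\|\Omega\|^2=\|\hat Z\|^2\le\kappa\|Z\|^2$, we get
\begin{align*}
\Hess f[Z,Z]&=\Hess\hat f[Z_\perp,Z_\perp]-2\ip{\grad\hat f}{Z_\perp\Omega}\\
&\le2(\lambda_1-\lambda_n)\big(\|Z_\perp\|^2+\|Z_\perp\|\|\Omega\|\big)\le3\kappa(\lambda_1-\lambda_n)\|Z\|^2 .
\end{align*}

(ii) All implied constants below are absolute, and $\epsilon_0$ is small. We express the geodesic \eqref{eq:radial} in a basis of eigenvectors, compute its velocity, and then differentiate $F$.

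\emph{Change of basis.} Let $Q=[q_i]$, $W=[w_i]$ and $S=\tan(t\Theta)$, so that the geodesic is $\spn(Q+WS)$. Estimates and derivatives are taken at $t=1$. By \eqref{eq:compare}, the three numbers $\|\Theta\|$, $\|(M-I)^{1/2}Q\|_2$ and $\|(M-I)^{1/2}(Q+WS)\|_2$ are $\bigO(\epsilon_0)$. Hence $\|M^{1/2}WS\|_2=\bigO(\epsilon_0)$.

Let $V_\alpha$ and $V_\beta$ hold $M$-orthonormal eigenvectors for $\Lambda_\alpha=\diag(\lambda_1,\dots,\lambda_p)$ and $\Lambda_\beta=\diag(\lambda_{p+1},\dots,\lambda_n)$. Write
\[
V_\alpha=QG,\qquad W=QC+V_\beta K .
\]
Then $GG^T=(Q^TMQ)^{-1}=I+\bigO(\epsilon_0)$ and $C=(Q^TMQ)^{-1}Q^T(M-I)W$. For every vector $y$ it follows that
\[
\|Cy\|\le\bigO(\epsilon_0)\|M^{1/2}Wy\|,\qquad\|M^{1/2}Wy\|^2=\|M^{1/2}QCy\|^2+\|Ky\|^2 .
\]
Also $\|Ky\|=\|M^{1/2}(Wy-QCy)\|\ge\|Wy\|$, because $M\succeq I$ and $Q^TW=0$. Thus
\begin{equation}\label{eq:CK}
\|Wy\|\le\|Ky\|\le\|M^{1/2}Wy\|,\qquad\|Cy\|\le\bigO(\epsilon_0)\|Ky\| .
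\end{equation}
In particular, $\|KS\|_2$ and $\|CS\|_2$ are $\bigO(\epsilon_0)$. Near $t=1$ the geodesic is therefore $\spn(V_\alpha+V_\beta T)$, where
\[
T=KJG,\qquad J=S(I+CS)^{-1}.
\]
Moreover, $\|T\|_2=\bigO(\epsilon_0)$ and $\|T\|\ge(1-\bigO(\epsilon_0))\|\Theta\|$.

\emph{The velocity.} We have $\dot S=S+SRS$, where $R$ is diagonal with entries $(\theta_i-s_ic_i)/s_i^2=\bigO(\theta_i)$, read as $0$ if $\theta_i=0$. Using $(I-JC)S=J$,
\[
\dot J=(I-JC)\dot S(I+CS)^{-1}=J+J(R-C)J .
\]
By \eqref{eq:CK}, $\|(R-C)y\|\le\bigO(\epsilon_0)\|Ky\|$ for all $y$. So $R-C=E_0K$ for some $E_0$ with $\|E_0\|_2=\bigO(\epsilon_0)$, and $\dot T=T+TG^{-1}E_0T$.

Say that a matrix is \emph{close to $T$} if it equals $T+TET$ with $\|E\|_2=\bigO(\epsilon_0)$. We have shown this for $\dot T$, with $E=G^{-1}E_0$. Put $\Gamma=(I+T^TT)^{-1}T^T$ and
\[
\Pi=T(I+T^TT)^{-1}=T-T\Gamma T .
\]
Both $\|\Gamma\|_2$ and $\|\dot\Gamma\|_2$ are $\bigO(\epsilon_0)$, and
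\[
\dot\Pi=\dot T-T\big[(I+ET)\Gamma+\dot\Gamma+\Gamma(I+TE)\big]T .
\]
So $\Pi$ and $\dot\Pi$ are close to $T$ as well.

\emph{The derivative.} Let $D_\alpha=(\Lambda_\alpha-\lambda_pI)^{1/2}$ and $D_\beta=(\lambda_pI-\Lambda_\beta)^{1/2}$, and define
\[
b(T',T'')=\ip{D_\beta T'}{D_\beta T''}+\ip{T'D_\alpha}{T''D_\alpha}.
\]
Inserting $V_\alpha+V_\beta T$ into (P3) gives
\[
F=\Tr\big((I+T^TT)^{-1}T^T(T\Lambda_\alpha-\Lambda_\beta T)\big)=b(T,\Pi).
\]
If $T'$ and $T''$ are close to $T$, then $b(T',T'')=(1+\bigO(\epsilon_0))\,b(T,T)$. To see this, write each of them as $T(I+ET)$ in the first term of $b$ and as $(I+TE)T$ in the second. Since $b(T,T)\ge\delta\|T\|^2$, we conclude that
\[
\dot F=b(\dot T,\Pi)+b(T,\dot\Pi)=(2+\bigO(\epsilon_0))F,\qquad F\ge(1-\bigO(\epsilon_0))\,\delta\|\Theta\|^2 .
\]
For small $\epsilon_0$ this gives $\dot F\ge F+\frac\delta2\|\Theta\|^2$, which is \eqref{eq:wsc}.
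\end{proof}

\section{Gauges and a potential function}

From here to Corollary~\ref{cor:default}, $f$ is any continuously differentiable function on $\Gr(n,p)$ with global minimizer $\Va$, and the start $\cX_0$ is fixed.

\begin{definition}\label{def:gauge}
Let $H,\nu,a,\mu>0$ with $H\le\nu/8$. A \emph{gauge} with these constants is a $C^2$ function $h\ge0$, defined on an open set containing $\cX_0$, such that $\cD=\{h\le H\}$ is compact and the following hold at every $\cY\in\cD$:
\begin{itemize}
\item[(G1)] $(1-\nu)I\preceq\Hess h\preceq I$ and $\|\grad h\|^2\le2h$;
\item[(G2)] $\ip{\grad f}{\grad h}\ge a(F+\mu h)$, provided that $f(\cY)\le f(\cX_0)$;
\item[(G3)] $f$ is $\gamma_f$-smooth at $\cY$.
\end{itemize}
\end{definition}

For $h=\frac12\dist^2(\cdot,\Va)$, the inequality in (G2) is \eqref{eq:wsc}. Given a gauge, a point $\cY\in\cD$ and a tangent vector $z$ at $\cY$, define
\[
\Phi_\cY(z)=h(\cY)+\ip{\grad h(\cY)}{z}+\frac{1+\nu}{2}\|z\|^2,\qquad\Phi(\cY,\cV)=\Phi_\cY(\Log_\cY\cV).
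\]
From $\|\grad h\|^2\le2h$ we get
\begin{equation}\label{eq:lower}
\Phi_\cY(z)\ge\frac\nu2\|z\|^2,\qquad\Phi_\cY(z)\ge\frac{\nu}{1+\nu}h(\cY).
\end{equation}
Put $\bar\Phi=\nu H/(1+\nu)$. We call a pair $(\cY,\cV)$ \emph{safe} if $\cY\in\cD$, $\dist(\cY,\cV)\le1/2$ and $\Phi(\cY,\cV)<\bar\Phi$. By \eqref{eq:lower},
\begin{equation}\label{eq:strict}
\Phi_\cY(z)<\bar\Phi\quad\Longrightarrow\quad h(\cY)<H\ \text{ and }\ \|z\|^2<\frac{2H}{1+\nu}<\frac14 .
\end{equation}
The safe pairs therefore form an open set.

\section{The algorithm}

The derivation in \cite[Sections 4--5]{AVV} contains a parameter $B$, which is eventually set to $1/2$. We keep it, and scale the shrinkage parameter $\beta$ with it. For $B=1/2$, $\gamma=2(\lambda_1-\lambda_n)$ and $\mu=2c_Q\delta$, Algorithm~\ref{alg} is exactly Algorithm 2 of \cite{AVV}.

\begin{algorithm}[H]
\caption{Accelerated gradient descent with geodesic search \cite{AVV}}\label{alg}
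\begin{algorithmic}[1]
\STATE Choose $0<B\le\frac12$, $0<\mu\le\gamma$ and $\frac\mu2\le\gamma_0\le\gamma$. Set $\cV_0=\cX_0$ and $\beta=\frac{2B}5\sqrt{\mu/\gamma}$.
\FOR{$k\ge0$}
\STATE Let $\cY_k$ minimize $f$ on the shortest geodesic between $\cX_k$ and $\cV_k$.
\STATE Find $\alpha_k\in(0,1)$ with $\gamma\alpha_k^2=B^2\bar\gamma_{k+1}$, where $\bar\gamma_{k+1}=(1-\alpha_k)\gamma_k+\alpha_k\mu$.
\STATE $\gamma_{k+1}=\bar\gamma_{k+1}/(1+\beta)$ and $\sigma_k=(1-\alpha_k)\gamma_k/\bar\gamma_{k+1}$
\STATE $\cX_{k+1}=\Exp_{\cY_k}\big(-\frac1\gamma\grad f(\cY_k)\big)$
\STATE $\cV_{k+1}=\Exp_{\cY_k}\big(\sigma_k\Log_{\cY_k}(\cV_k)-\frac{\alpha_k}{B\bar\gamma_{k+1}}\grad f(\cY_k)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Optimality of $\cY_k$ on the geodesic gives, as in \cite{AOBL21},
\begin{equation}\label{eq:search}
f(\cY_k)\le f(\cX_k),\qquad\ip{\grad f(\cY_k)}{\Log_{\cY_k}(\cV_k)}\ge0 .
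\end{equation}

\section{Curvature and the parameter sequences}

The next lemma takes the place of the four-point distortion inequality of \cite{ZS}.

\begin{lemma}\label{lem:move}
Let $(\cY,\cV)$ be safe.
\begin{itemize}
\item[(i)] If $\cY'$ lies on the shortest geodesic from $\cY$ to $\cV$, then $(\cY',\cV)$ is safe and $\Phi(\cY',\cV)\le\Phi(\cY,\cV)$.
\item[(ii)] Let $\cY'=\Exp_\cY(Z)$ and $\Phi'=\big(\sqrt{\Phi(\cY,\cV)}+\sqrt{3\nu}\,\|Z\|\big)^2$. If $\Phi'<\bar\Phi$, then $(\cY',\cV)$ is safe and $\Phi(\cY',\cV)\le\Phi'$.
\end{itemize}
\end{lemma}

\begin{proof}
Keep $\cV$ fixed. By Lemma~\ref{lem:hess}, the covariant derivative of $z=\Log_\cY(\cV)$ in a direction $u$ is $-\mathsf Hu$, and $\mathsf Hz=z$. At a safe pair, the derivative of $\Phi(\cdot,\cV)$ is therefore
\[
d\Phi[u]=\ip{\grad h}{(I-\mathsf H)u}-\ip{((1+\nu)I-\Hess h)u}{z}.
\]
By (G1), the operator in the second term lies between $\nu I$ and $2\nu I$. For $u=z$ the first term vanishes, so $d\Phi[z]\le0$.

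For general $u$, we use $\|I-\mathsf H\|_2\le\|z\|^2$. By (G1) and \eqref{eq:strict}, $\|\grad h\|\|z\|\le2H\le\nu/4$. Together with \eqref{eq:lower}, this gives
\[
|d\Phi[u]|\le\tfrac94\nu\|z\|\|u\|\le\tfrac94\sqrt{2\nu\Phi}\,\|u\|\le2\sqrt{3\nu\Phi}\,\|u\| .
\]

Integrating along the geodesic from $\cY$ to $\cY'$ proves the stated bounds for as long as the pair is safe. These bounds are strictly below $\bar\Phi$, and the other two conditions for safety are closed. Safety thus persists at the end of any interval on which it holds. As it is also an open condition, it holds on the whole geodesic.
\end{proof}

\begin{lemma}\label{lem:scalar}
In Algorithm~\ref{alg}, for all $k$,
\[
\gamma_k\ge\frac\mu2,\qquad\bar\gamma_{k+1}\le\max\{\gamma_0,\mu\},\qquad\frac53\beta\le B\sqrt{\frac{\mu}{2\gamma}}\le\alpha_k\le\frac12 .
\]
Let $k_1$ be the first index with $\gamma_{k_1}\le2\mu$. Then $\gamma_k,\bar\gamma_{k+1}\le2\mu$ for $k\ge k_1$, and
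\[
k_1\le1+\frac4B\sqrt{\frac\gamma\mu},\qquad\sum_{k<k_1}\frac{\bar\gamma_{k+1}}{\gamma}\le\frac4B\sqrt{\frac{\gamma_0}{\gamma}} .
\]
\end{lemma}

\begin{proof}
The upper bounds on $\gamma_k$, $\bar\gamma_{k+1}$ and $\alpha_k$ hold because $\bar\gamma_{k+1}$ is a convex combination of $\gamma_k$ and $\mu$. If $\gamma_k\ge\mu/2$, then $\bar\gamma_{k+1}\ge(1+\alpha_k)\mu/2$. This gives the lower bound on $\alpha_k$, and then $\gamma_{k+1}\ge\mu/2$ since $\alpha_k\ge\beta$.

For $k<k_1$ we have $\gamma_k/2\le\bar\gamma_{k+1}\le(1-\alpha_k/2)\gamma_k$. Using $\alpha_k=B\sqrt{\bar\gamma_{k+1}/\gamma}$, we get
\[
\frac1{\sqrt{\gamma_{k+1}}}-\frac1{\sqrt{\gamma_k}}\ge\frac{\alpha_k}{4\sqrt{\gamma_k}}\ge\frac{B}{4\sqrt{2\gamma}},\qquad
\sqrt{\gamma_k}-\sqrt{\gamma_{k+1}}\ge\frac{\alpha_k\sqrt{\gamma_k}}4\ge\frac{B\bar\gamma_{k+1}}{4\sqrt\gamma}.
\]
Sum the first inequality over $k<k_1-1$ and the second over $k<k_1$.
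\end{proof}

\section{Convergence}

\begin{theorem}\label{thm:gauge}
Let $h$ be a gauge with constants $H,\nu,a,\mu$. Run Algorithm~\ref{alg} with this $\mu$, with $\gamma\ge\gamma_f$ and with $B\le\frac{5a}{9(1+\nu)}$. Put
\[
\omega=\frac98(1+\nu),\qquad\zeta=\frac{200\,\nu}{(1+\nu)B}\sqrt{\frac{\max\{\gamma_0,\mu\}}{\gamma}},\qquad u_0=h(\cX_0)+\frac{\omega}{\gamma_0}F(\cX_0).
\]
Suppose that $\zeta\le1$ and $e^\zeta u_0<\bar\Phi$. Then all steps are well defined, $f(\cX_k)$ is nonincreasing, and
\[
h(\cX_k)\le\rho_kH,\qquad F(\cX_k)\le\rho_k\gamma_kH,\qquad\text{where }\rho_k=3\exp\Big(-\frac{Bk}6\sqrt{\frac\mu\gamma}\Big).
\]
\end{theorem}

\begin{proof}
\emph{A majorizing sequence.} Define
\[
\xi_k=\frac{48\,\nu\,\bar\gamma_{k+1}}{(1+\nu)\gamma},\qquad u_{k+1}=(1+\xi_k)\sigma_ku_k .
\]
Note that $\sigma_k=1-\alpha_k\mu/\bar\gamma_{k+1}\le1$. Lemma~\ref{lem:scalar} gives $\sum_{k<k_1}\xi_k\le\zeta$. For $k\ge k_1$, it gives $\sigma_k\le1-\alpha_k/2$ and $\xi_k\le\frac{48}{200}\zeta\alpha_k\le\alpha_k/4$, so that $u_{k+1}\le(1-\alpha_k/4)u_k$. Moreover, $\alpha_k/4\ge\frac B6\sqrt{\mu/\gamma}$ and $\frac{Bk_1}6\sqrt{\mu/\gamma}\le\frac34<\log3$. Therefore
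\begin{equation}\label{eq:uk}
u_k<\min\{1,\rho_k\}\,\bar\Phi\quad\text{for all }k.
\end{equation}

We claim that $(\cX_k,\cV_k)$ is safe, that $f(\cX_k)\le f(\cX_0)$, and that
\begin{equation}\label{eq:claim}
\Phi(\cX_k,\cV_k)+\frac{\omega}{\gamma_k}F(\cX_k)\le u_k .
\end{equation}
The stated bounds then follow from \eqref{eq:lower} and \eqref{eq:uk}. The claim holds for $k=0$. Assume it for some $k$, and abbreviate $\alpha=\alpha_k$, $\sigma=\sigma_k$ and $\bar\gamma=\bar\gamma_{k+1}$.

\emph{The search.} Since $\dist(\cX_k,\cV_k)\le1/2$, the geodesic in step 3 is unique. By Lemma~\ref{lem:move}(i) and \eqref{eq:search}, the claim remains true with $\cY_k$ in place of $\cX_k$.

\emph{The momentum step.} Let $g=\grad f(\cY_k)$, $z=\Log_{\cY_k}(\cV_k)$ and $\bar z=\sigma z-\frac{\alpha}{B\bar\gamma}g$. By \eqref{eq:search} and step 4,
\[
\|\bar z\|^2\le\sigma\|z\|^2+\frac{\|g\|^2}{\gamma\bar\gamma}.
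\]
We now use $1-\sigma=\alpha\mu/\bar\gamma$, then (G2) together with $a/B\ge\frac85\omega\ge1$:
\begin{align*}
\Phi_{\cY_k}(\bar z)&\le\sigma\Phi_{\cY_k}(z)+\frac{\alpha}{\bar\gamma}\Big(\mu h(\cY_k)-\frac1B\ip{g}{\grad h(\cY_k)}\Big)+\frac{1+\nu}{2\gamma\bar\gamma}\|g\|^2\\
&\le\sigma\Phi_{\cY_k}(z)-\frac{8\alpha\omega}{5\bar\gamma}F(\cY_k)+\frac{1+\nu}{2\gamma\bar\gamma}\|g\|^2 .
\end{align*}
By (G3), $F(\cX_{k+1})\le F(\cY_k)-\|g\|^2/(2\gamma)$. This proves monotonicity. Since $\beta\le\frac35\alpha$, it also gives
\[
\frac{\omega}{\gamma_{k+1}}F(\cX_{k+1})\le\Big(1+\frac35\alpha\Big)\frac{\omega}{\bar\gamma}F(\cY_k)-\frac{\omega}{2\gamma\bar\gamma}\|g\|^2 .
\]
Add the last two estimates. The coefficient of $F(\cY_k)$ becomes $(1-\alpha)\omega/\bar\gamma=\sigma\omega/\gamma_k$. With $s=\frac{1+\nu}{16\gamma\bar\gamma}\|g\|^2$, we obtain
\begin{equation}\label{eq:step}
\Phi_{\cY_k}(\bar z)+s+\frac{\omega}{\gamma_{k+1}}F(\cX_{k+1})\le\sigma u_k .
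\end{equation}
In particular $\Phi_{\cY_k}(\bar z)<\bar\Phi$, and \eqref{eq:strict} gives $\|\bar z\|<1/2$. So $\bar z=\Log_{\cY_k}(\cV_{k+1})$, and $(\cY_k,\cV_{k+1})$ is safe.

\emph{The gradient step.} We have $3\nu\|g/\gamma\|^2=\xi_ks$. By the Cauchy--Schwarz inequality and \eqref{eq:step},
\[
\Big(\sqrt{\Phi_{\cY_k}(\bar z)}+\sqrt{\xi_ks}\Big)^2\le(1+\xi_k)\big(\Phi_{\cY_k}(\bar z)+s\big)\le u_{k+1}-\frac{\omega}{\gamma_{k+1}}F(\cX_{k+1}).
\]
The right side is below $\bar\Phi$. Lemma~\ref{lem:move}(ii) with $Z=-g/\gamma$ now proves the claim for $k+1$.
\end{proof}

For $B=1/2$, the theorem says that a fixed fraction of any small ball of weak-strong convexity is a basin of acceleration. From now on, $0<\varepsilon\le1/2$.

\begin{corollary}\label{cor:default}
Let $r\le1/40$. In the closed ball of radius $r$ around $\Va$, suppose that $f$ is $\gamma_f$-smooth, and that \eqref{eq:wsc} holds with $a=0.91$ wherever $f\le f(\cX_0)$. Let $B=1/2$, $\gamma\ge\gamma_f$ and $\dist(\cX_0,\Va)\le\frac r{50}\sqrt{\gamma_0/\gamma}$. Then
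\[
F(\cX_k)\le\frac\mu2\varepsilon^2\qquad\text{for all }k\ge24\sqrt{\gamma/\mu}\,\log(1/\varepsilon).
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:hess}, $h=\frac12\dist^2(\cdot,\Va)$ is a gauge with $H=r^2/2$ and $\nu=1/400$. The condition on $B$ holds, and $\zeta\le1$. Smoothness at $\Va$ gives $F\le\gamma_fh$, so
\[
e^\zeta u_0\le e\,(1+\omega)\frac{\gamma}{\gamma_0}h(\cX_0)\le\frac{2.13\,e}{2500}H<\frac{H}{401}=\bar\Phi .
\]
Theorem~\ref{thm:gauge} applies. For the stated $k$ we have $\rho_k\le3\varepsilon^2$ and $k\ge k_1$. Hence $\gamma_k\le2\mu$ and $F(\cX_k)\le6\mu H\varepsilon^2\le\mu\varepsilon^2/2$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider (P2), which contains (P1) as the case $L=0$. Let $\gamma_f=2(\lambda_1-\lambda_n)+9L$, and let $\theta_*$ be as in \eqref{eq:theta}.
\begin{itemize}
\item[(a)] Run Algorithm~\ref{alg} with $B=1/2$, $\gamma=\gamma_f$ and $\mu=2c_Q\delta$. If
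\[
\dist(\cX_0,\Va)\le\frac{\theta_*}{3200}\sqrt{\frac{\gamma_0}{\gamma}},
\]
then $\dist(\cX_k,\Va)\le\varepsilon$ for all $k\ge27\sqrt{\gamma_f/\delta}\,\log(1/\varepsilon)$.
\item[(b)] Let $0<\eta<1$ and $\dist(\cX_0,\Va)\le(1-\eta)\theta_*$. Run Algorithm~\ref{alg} with the parameters \eqref{eq:parb}, and restart it once as in (a) with $\gamma_0=\gamma$. This reaches distance $\varepsilon$ in
\[
\bigO\Big(\sqrt{\gamma_f/\delta}\,\big(\eta^{-8}+\log(1/\varepsilon)\big)\Big)
\]
iterations. From distance $\theta_*$, the algorithm can fail to converge for every choice of parameters.
\item[(c)] Let $L=0$, let all principal angles $\Theta_0$ between $\cX_0$ and $\Va$ be below $\pi/2$, and let $\tau\ge\max\{1,\|\tan\Theta_0\|\}$. With the parameters \eqref{eq:parc} in the first stage, distance $\varepsilon$ is reached in
\[
\bigO\Big(\sqrt{\gamma_f/\delta}\,\big(\tau^8\log(2\tau)+\log(1/\varepsilon)\big)\Big)
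\]
iterations.
\end{itemize}
The implied constants are absolute, and $f(\cX_k)$ is nonincreasing throughout.
\end{theorem}

\begin{proof}
(a) Apply Corollary~\ref{cor:default} with $r=\theta_*/64\le1/40$. Its hypotheses follow from Propositions~\ref{prop:growth} and~\ref{prop:wsc}, since $(63/64)^2>0.91$. Quadratic growth turns $F\le\mu\varepsilon^2/2$ into $\dist\le\varepsilon$, and $24/\sqrt{2c_Q}<27$.

(b) Let $r=(1-\eta/2)\theta_*$. By Lemma~\ref{lem:hess} and Propositions~\ref{prop:growth} and~\ref{prop:wsc}, the function $h=\frac12\dist^2(\cdot,\Va)$ is a gauge with $H=r^2/2$, $\nu=10/\eta$, $a=\eta^2/4$ and $\mu=2c_Q\delta$. Here $H\le\pi^2/8\le\nu/8$. Choose
\begin{equation}\label{eq:parb}
B=\frac{\eta^3}{80},\qquad\mu=2c_Q\delta,\qquad\gamma_0=\frac{40\gamma_f}{\eta^2},\qquad\gamma=\Big(\frac{400}{\eta B}\Big)^2\gamma_0 .
\end{equation}
Since $1+\nu\le11/\eta$, the condition on $B$ in Theorem~\ref{thm:gauge} holds, and $\omega\gamma_f/\gamma_0\le\eta/3$. Also $\zeta\le\eta/2$ and $h(\cX_0)\le(1-\eta/2)^2H\le e^{-\eta}H$. Using $F\le\gamma_fh$,
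\[
e^\zeta u_0\le e^{\eta/2+\eta/3-\eta}H<e^{-\eta/10}H\le\bar\Phi .
\]
Theorem~\ref{thm:gauge} gives $\dist^2(\cX_k,\Va)\le\rho_k\theta_*^2$. We restart when $\rho_k\le3200^{-2}$, so that (a) applies. This takes $\bigO(B^{-1}\sqrt{\gamma/\mu})=\bigO(\eta^{-8}\sqrt{\gamma_f/\delta})$ iterations.

For the last assertion, start at the stationary point of Proposition~\ref{prop:sharp}. The iterates never move.

(c) Put $m=4(17\tau^2)^2$, $h=\psi/m$ and $H=8\tau^2/m$. Then $\cD=\{\|\tan\Theta\|\le4\tau\}$, and $\sec^2\theta_{\max}\le17\tau^2$ on $\cD$. By Proposition~\ref{prop:tan}, $h$ is a gauge with $\nu=2$, $a=1/m$ and $\mu=2m\delta$. Choose
\begin{equation}\label{eq:parc}
B=\frac1{6m},\qquad\mu=2m\delta,\qquad\gamma_0=4m\gamma_f,\qquad\gamma=\Big(\frac{200}{B}\Big)^2\gamma_0 .
\end{equation}
The condition on $B$ holds, and $\zeta\le1$. From $F\le\gamma_f\psi$ and $\omega=27/8$ we get $u_0\le2h(\cX_0)\le H/8$. Thus $e^\zeta u_0<2H/3=\bar\Phi$.

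Theorem~\ref{thm:gauge} gives $\dist^2(\cX_k,\Va)\le2\psi(\cX_k)\le16\tau^2\rho_k$. So (a) applies after
\[
\bigO\big(B^{-1}\sqrt{\gamma/\mu}\,\log(2\tau)\big)=\bigO\big(\tau^8\log(2\tau)\sqrt{\gamma_f/\delta}\big)
\]
iterations.
\end{proof}

\paragraph{Remark.} The value of $\gamma_0$ suggested after Theorem 17 of \cite{AVV} lies in $[\gamma/2,\gamma]$. With that value, the radius in (a) is an absolute constant for (P1). Even the smallest admissible $\gamma_0$ gives a radius of order $(\delta/\gamma)^{1/2}$.

\begin{theorem}\label{thm:pencil}
There is an absolute constant $c>0$ with the following property. Consider (P3), and suppose that
\[
\dist_M(\cX_0,\Va)\le\frac{c}{\sqrt\kappa}\qquad\text{or}\qquad F(\cX_0)\le c_Qc^2\delta .
\]
Run Algorithm~\ref{alg} in the variables \eqref{eq:norm}, with $B=1/2$, $\mu=2c_Q\delta$ and $\gamma_0=\gamma=3\kappa(\lambda_1-\lambda_n)$. Then $\dist_M(\cX_k,\Va)\le\varepsilon$ for all
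\[
k\ge47\sqrt{\frac{\kappa(\lambda_1-\lambda_n)}{\delta}}\,\log\frac1\varepsilon .
\]
\end{theorem}

\begin{proof}
Take $c=\min\{\epsilon_0/51,1/2000\}$.

In the first case, let $r=50c/\sqrt\kappa$. By \eqref{eq:compare}, $\dist(\cX_0,\Va)\le r/50$, and every $\cX$ within distance $r$ of $\Va$ satisfies $\dist_M(\cX_0,\cX)\le51c$.

In the second case, let $r=50c$. By Proposition~\ref{prop:pencil}(i), every $\cX$ with $f(\cX)\le f(\cX_0)$ satisfies $\dist_M(\cX,\Va)\le c$, hence $\dist_M(\cX_0,\cX)\le2c$. Again \eqref{eq:compare} gives $\dist(\cX_0,\Va)\le r/50$.

In both cases, Proposition~\ref{prop:pencil} supplies the hypotheses of Corollary~\ref{cor:default}, because $\mu\le\delta$. Quadratic growth in $\dist_M$ finishes the proof.
\end{proof}

The second hypothesis is optimal up to the constant, since (P3) has a stationary point with $F=\delta$.

As an example, to find the smallest eigenvalues $0<\upsilon_1\le\upsilon_2\le\dots$ of a stiffness matrix $M$, take $A=I$. Then
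\[
\frac{\lambda_1-\lambda_n}{\delta}\le\frac{\upsilon_p}{\upsilon_1}\cdot\frac{\upsilon_{p+1}}{\upsilon_{p+1}-\upsilon_p}.
\]
For bounded $\kappa$, the iteration count is thus independent of $\|M\|_2$.

\section{Implementation and cost}

For (P1), the implementation of \cite[Section 8]{AVV} applies for every $B$. It uses two products of $A$ with an $n\times p$ block per iteration. For (P3), the same technique reduces the search to computations with $p\times p$ matrices, after two block products with each of $A$ and $M$.

The substitution \eqref{eq:norm} need not be carried out. It amounts to using the inner product of $\tilde N$, in which the gradient is $\tilde N^{-1}$ times the Euclidean one. By \eqref{eq:bal}, this costs one application of $N^{-1}$ per iteration. All blocks are linear combinations of $X_0$ and such gradients, and $\tilde NX_0=MX_0$. Their products with $\tilde N$ can therefore be updated along with them.

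For (P2), the cost of the search depends on $\phi$, and we do not bound it. The proofs only require a point of the geodesic that satisfies \eqref{eq:search}.

Finally, the usual doubling argument removes the need to know $\delta$ in Theorem~\ref{thm:main}(a), with $\gamma_0=\gamma$, and in Theorem~\ref{thm:pencil}. For $j=0,1,\dots$, run $\lceil24\cdot2^j\log(1/\varepsilon)\rceil$ iterations from $\cX_0$ with $\mu=4^{-j}\gamma$. Abandon a run if a step is undefined, and keep the point with the smallest value of $f$. By Corollary~\ref{cor:default}, the first run with $\mu\le2c_Q\delta$ achieves $F\le c_Q\delta\varepsilon^2$. From then on the retained point is $\varepsilon$-accurate, by quadratic growth. The total cost up to that run is $\bigO(\sqrt{\gamma/\delta}\log(1/\varepsilon))$ iterations.

\section{Conclusion}

The gap-dependent initialization in \cite{AVV} is not needed. For the linear problem, the same iteration is accelerated from a ball of constant radius and, with a cautious first stage, from almost every start. For convex functions of the projector, the largest ball on which acceleration can be guaranteed has radius exactly $\arccos\frac{L}{L+2\delta}$. The gap-independent basin also survives preconditioning, for every block size. We do not know whether the cost of the first stage can be made logarithmic in $1/\eta$ and $\tau$ for this algorithm.

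\begin{thebibliography}{99}\small

\bibitem{AEM} P.~Agui\'e, M.~Even and L.~Massouli\'e. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.

\bibitem{AS} K.~Ahn and S.~Sra. From Nesterov's estimate sequence to Riemannian acceleration. \emph{COLT}, 2020.

\bibitem{AKSV} F.~Alimisis, D.~Kressner, N.~Shao and B.~Vandereycken. A preconditioned inverse iteration with an improved convergence guarantee. Preprint, 2024.

\bibitem{AOBL20} F.~Alimisis, A.~Orvieto, G.~B\'ecigneul and A.~Lucchi. A continuous-time perspective for modeling acceleration in Riemannian optimization. \emph{AISTATS}, 2020.

\bibitem{AOBL21} F.~Alimisis, A.~Orvieto, G.~B\'ecigneul and A.~Lucchi. Momentum improves optimization on Riemannian manifolds. \emph{AISTATS}, 2021.

\bibitem{AV} F.~Alimisis and B.~Vandereycken. Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. arXiv:2209.03480, 2022.

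\bibitem{AVV} F.~Alimisis, S.~Vary and B.~Vandereycken. A Nesterov-style accelerated gradient descent algorithm for the symmetric eigenvalue problem. arXiv:2406.18433, 2024.

\bibitem{AL} Z.~Allen-Zhu and Y.~Li. Doubly accelerated methods for faster CCA and generalized eigendecomposition. \emph{ICML}, 2017.

\bibitem{BZA} T.~Bendokat, R.~Zimmermann and P.-A.~Absil. A Grassmann manifold handbook: basic geometry and computational aspects. \emph{Adv. Comput. Math.} 50, 2024.

\bibitem{BKS} S.~Bhojanapalli, A.~Kyrillidis and S.~Sanghavi. Dropping convexity for faster semi-definite optimization. \emph{COLT}, 2016.

\bibitem{CKL} E.~Canc\`es, G.~Kemlin and A.~Levitt. Convergence analysis of direct minimization and self-consistent iterations. \emph{SIAM J. Matrix Anal. Appl.} 42, 2021.

\bibitem{GF} D.~Garber and R.~Fisher. Local linear convergence of gradient methods for subspace optimization via strict complementarity. \emph{NeurIPS}, 2022.

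\bibitem{HSS} O.~Hinder, A.~Sidford and N.~Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. \emph{COLT}, 2020.

\bibitem{KY} J.~Kim and I.~Yang. Accelerated gradient methods for geodesically convex optimization: tractable algorithms and convergence analysis. \emph{ICML}, 2022.

\bibitem{Lee} J.~M.~Lee. \emph{Introduction to Riemannian Manifolds}, 2nd ed. Springer, 2018.

\bibitem{Man} J.~Mandel. Balancing domain decomposition. \emph{Comm. Numer. Methods Engrg.} 9, 1993.

\bibitem{MR} D.~Mart\'inez-Rubio. Global Riemannian acceleration in hyperbolic and spherical spaces. \emph{ALT}, 2022.

\bibitem{Nes} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{NGGD} Y.~Nesterov, A.~Gasnikov, S.~Guminov and P.~Dvurechensky. Primal--dual accelerated gradient methods with small-dimensional relaxation oracle. \emph{Optim. Methods Softw.} 36, 2021.

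\bibitem{SC} N.~Shao and W.~Chen. Riemannian acceleration with preconditioning for symmetric eigenvalue problems. arXiv:2309.05143, 2023.

\bibitem{SCB} N.~Shao, W.~Chen and Z.~Bai. EPIC: a provable accelerated eigensolver based on preconditioning and implicit convexity. \emph{SIAM J. Matrix Anal. Appl.} 46:45--73, 2025.

\bibitem{SER} M.~Simchowitz, A.~El Alaoui and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.

\bibitem{XHDMR} P.~Xu, B.~He, C.~De Sa, I.~Mitliagkas and C.~R\'e. Accelerated stochastic power iteration. \emph{AISTATS}, 2018.

\bibitem{ZS} H.~Zhang and S.~Sra. Towards Riemannian accelerated gradient methods. arXiv:1806.02812, 2018.

\end{thebibliography}

\end{document}
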